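# Cost-aware Labeling of Streaming Data with Unknown Types

Claude

*Autonomous unpublished manuscript*

## Abstract

In cost-aware labeling, a learner watches a stream of inputs, pays $B$ for each label it requests, and pays the absolute error of each prediction. Cai and Kandasamy (2023) showed that if the inputs fall into known types with $M_k$ arrivals each, the optimal loss is $\tilde\Theta(\sum_k B^{1/3}M_k^{2/3})$. We show that the types need not be known, and need not exist. Given a family of overlapping candidate groups, our algorithm competes with the best cover of the stream by these groups, where a group is charged $B^{1/3}M^{2/3}$ plus its approximation error. This holds for every bounded target function and every fixed stream. The competitive ratio is polynomial in $\log T$ and in the number of groups containing one input.

On $[0,1)^d$, we obtain one algorithm, with no kernel as input, that competes with all regression trees. For every Matérn and squared exponential kernel and on every stream, it is within logarithmic factors of the minimax loss of a learner that knows the kernel and the stream and may query anywhere. We also show that such adaptation is impossible when arrivals react to the labels, and determine the optimal trade-off in that case.

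## 1 Introduction

When labels come from costly experiments, a learner must decide how many to buy as well as where to buy them. Cai and Kandasamy (2023) formalized this for streams. On round $t$ an input $x_t$ arrives, the learner may buy a noisy value of $f(x_t)$, and it outputs a prediction $p_t$. After $T$ rounds and $N_T$ labels, its loss is

$$L_T=BN_T+\sum_{t=1}^T|f(x_t)-p_t|.$$

They solved the problem when the inputs belong to $K$ known types. For continuous inputs, they gave worst-case upper bounds when $f$ lies in the reproducing kernel Hilbert space (RKHS) of a known kernel.

Both results require a correct model, and in their experiments the kernel and the labeling threshold had to be tuned. A clinic, however, can group patients by age, history, test results, or combinations of these, and does not know which grouping explains the outcome. Standard model aggregation does not resolve this, because different models call for different numbers of labels. Buying enough labels for a fine model is wasteful when a coarse one is correct. Buying only enough for the coarse model leaves too few to fit the fine one.

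We show that a learner can nevertheless do nearly as well as if it had been given the best model. Its main tool is the *audit*: it labels a few randomly chosen groups densely and checks whether its error bars hold there. **Our contributions** are:

- First, in §2, we prove an oracle inequality for $L_T$ over all covers of the stream by candidate groups (Theorem 1). It assumes nothing about $f$ beyond boundedness.
- Second, in §3, we show that one kernel-free algorithm is nearly minimax optimal on every stream, for all Matérn and squared exponential (SE) kernels at once. We express the optimal loss through arrival counts, which Cai and Kandasamy identified as the obstacle to an arrival-dependent RKHS bound.
- Third, also in §3, we show that these guarantees require labeling decisions that depend on the observed labels, and a stream that does not.

### Related work

The closest work besides Cai and Kandasamy (2023) is Chen et al. (2021), who trade labels against squared error and adapt to hidden domains in the stream. Their hidden structure lies in the inputs, and the target belongs to a known class. Ours lies in the target and can only be found by paying for labels. To our knowledge, no earlier bound for $L_T$ adapts to the model.

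When every label is free, oracle inequalities over partitions are well known (Donoho, 1997; Helmbold and Schapire, 1997; Chatterjee and Goswami, 2022; Liautaud et al., 2024). Dasgupta and Hsu (2008) and Cortes et al. (2020) refine partitions for active classification. Castro et al. (2005) and Bull (2013) obtain faster active regression rates for inhomogeneous functions. They use a given budget, free choice of query points, and conditions that make fine structure visible at coarse scales.

Adaptation to smoothness is impossible in continuum-armed bandits (Locatelli and Carpentier, 2018). Foster et al. (2019) select models for linear contextual bandits by exploiting, as we do, that testing a model is cheaper than fitting one.

Several of our ingredients are borrowed. Random checks at many scales come from non-stationary bandits (Auer et al., 2019; Wei and Luo, 2021), where a reactive adversary also prevents adaptation (Marinov and Zimmert, 2021). We use the primal-dual covering rule of Bar-Yehuda and Even (1981), testing by betting (Shafer, 2021), and a variant of online $\ell_1$ Lewis weights (Woodruff and Yasuda, 2023). The partitions in §3 follow Birman and Solomyak (1967).

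## 2 Unknown Types

The stream $x_1,\dots,x_T\in\mathcal X$ is arbitrary and unknown to the learner, but fixed in advance. The labels $y_t\in[-1,1]$ are independent with means $f(x_t)$. The learner knows $T\ge2$ and $B\ge1$.

The learner is given a family $\mathcal G$ of subsets of $\mathcal X$, called *groups*. Each input lies in at least one and at most $H$ groups. The family may be infinite and need not be nested. The learner also has features $\phi:\mathcal X\to\mathbb R^D$ with $0<\|\phi(x)\|\le1$, and a coefficient bound $\Theta\ge1$. The basic case is $\phi\equiv1$ and $\Theta=1$, where a group is modeled by a constant.

Let $M_{t,Q}$ count the arrivals in $Q$ up to round $t$, and let $M_Q=M_{T,Q}$. Define

$$c(m)=\min\{m,\;B^{1/3}m^{2/3}\},\qquad E_Q=\min_{\|\theta\|\le\Theta}\sum_{t:\,x_t\in Q}|f(x_t)-\theta^\top\phi(x_t)|.$$

Here $c(m)$ is the cost of learning one type with $m$ arrivals, and $E_Q$ is the error from treating $Q$ as a type. Our benchmark is

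$$\mathrm{OPT}=\min_{P}\sum_{Q\in P}\big(c(M_Q)+E_Q\big),$$

where $P$ ranges over the subfamilies of $\mathcal G$ that cover $x_1,\dots,x_T$. The best $P$ depends on both $f$ and the whole stream.

### 2.1 Algorithm

Set

$$J=\lceil\log_2T\rceil+1,\quad \Lambda=\log(4TH\Theta),\quad \beta=6\Lambda,\quad \bar H=HJ^2,\quad \eta=2(\beta\bar H)^{3/2}.$$

The *scales* are $\mathcal N=\{1,2,4,\dots,2^{J-1}\}$. Let $n_t(Q)$ be the least scale that is at least $M_{t,Q}$. For scales $n\ge B$, let $w_n=B^{-2/3}n^{-1/3}$.

**Forecasters.** A forecaster with rate $w$ starts from $A=\Theta^{-2}I$ and $b=0$. When it is fed round $t$, with $\phi_t=\phi(x_t)$, it does the following.

1. Find $\tau_t\in(0,1)$ with $\tau_t^2/(1-\tau_t)=\phi_t^\top A^{-1}\phi_t$, and add $\phi_t\phi_t^\top/\tau_t$ to $A$.
2. Forecast $\phi_t^\top A^{-1}b$, clipped to $[-1,1]$.
3. Toss a coin $\ell_t\sim\mathrm{Bernoulli}(w)$, request $y_t$ if $\ell_t=1$, and add $\ell_ty_t\phi_t/(w\tau_t)$ to $b$.

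**Predictors.** A predictor belongs to a group $Q$ and a scale $n$, and has *price* $c(n)$. Between being opened and being closed, it is *active* on the rounds with $x_t\in Q$ and $n_t(Q)=n$. There are at most $n$ such rounds. If $n<B$, it forecasts $0$ and requests nothing. Otherwise, it feeds its active rounds to a new forecaster with rate $w_n$ and reports the error bar

$$u_t=\min\{2,\;3\beta c(n)\tau_t\}.$$

**Audits.** Each scale $n\ge B$ has one audit $a=(R,m,v)$ for every $R\in\mathcal G$ and all $m,v\in\mathcal N$ with $B^{1/3}m^{2/3}\le v\le m$. Its purpose is to detect a total error of about $v$ spread over $m$ arrivals in $R$. It has its own forecaster with rate $w_a$, and it is *selected*, once and independently, with probability $\pi_a$, where

$$w_a=\max\{w_n,\;m/v^2\},\qquad \pi_a=w_n/w_a.$$

Dense audits are therefore rare. An audit starts with wealth $X_a=e^{-\beta}$, and it *wins* if its wealth reaches $1$.

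**Algorithm 1.** Keep an initially empty wallet for each pair $(Q,n)$. On round $t$:

1. If no predictor is active, add equal amounts to all wallets $(Q,n_t(Q))$ with $x_t\in Q$, until one of them, $(Q,n)$, holds $c(n)$. Empty that wallet and open a predictor for $(Q,n)$ with *blame* $0$.
2. Run all active predictors. At each scale, the oldest active predictor, if any, is the *leader*. Output the forecast of the leader of smallest scale.
3. For each scale $n\ge B$ with a leader, let $p$ and $u$ be the leader's forecast and error bar. A selected audit $a=(R,m,v)$ of this scale *watches* the round if $x_t\in R$, it has not won, and it has watched fewer than $m$ rounds. In that case it:
   - feeds the round to its forecaster, obtaining a forecast $q$ and a coin $\ell$;
   - computes $z=\ell\,[\operatorname{sign}(q-p)(y_t-p)-u]/4\in[-1,1]$;
   - adds $X_az$ to the leader's blame, and then multiplies $X_a$ by $1+z/(2vw_a)$.
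4. Close each leader of scale $n\ge B$ whose blame is at least $\eta\,w_nc(n)$.

The label $y_t$ is bought if some forecaster requests it. Wallets and selections can be created when first needed. Given the groups containing $x_t$, a round takes $O(HJ^3D^2)$ operations.

### 2.2 Theoretical Results

Full proofs are in Appendix A.

**Upper bounds.** Our main result is the following.

**Theorem 1 (Oracle Upper Bound).** *There is an absolute constant $C$ such that, for every $f:\mathcal X\to[-1,1]$ and every fixed stream, Algorithm 1 satisfies*

$$\mathbb E L_T\le C\,DH^4\log^9(4TH\Theta)\cdot\mathrm{OPT}.$$

Neither the number of groups nor the number of covers appears in the bound. The approximation error is measured in the same absolute loss that the learner pays.

**Corollary 2 (Unknown Types).** *Take $\phi\equiv1$ and $\Theta=1$. If $f$ is constant on each cell of an unknown partition $Q_1,\dots,Q_K\in\mathcal G$, then*

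$$\mathbb EL_T\in\tilde O\Big(H^4\sum_{k}B^{1/3}M_{Q_k}^{2/3}\Big).$$

The proof of Theorem 1 allows any fixed sequence of label means, so it extends to $\sigma$-sub-Gaussian noise. Clip the labels at $\pm Y$, where $Y=1+2\sigma\sqrt{\log T}$, and divide by $Y$. Clipping moves each rescaled mean by at most $1/T$, so the bound grows by a factor of at most $2Y$. If $T$ is unknown, restarting at powers of two costs one more logarithm.

**Lower bounds.** The term $c(M_Q)$ is needed even when the partition is known. The following is Theorem 3 of Cai and Kandasamy (2023), restated for bounded labels.

**Proposition 3 (Arrival-dependent Lower Bound).** *Fix a stream and a partition $Q_1,\dots,Q_K$, and let the labels take values $\pm1$. For every learner, some $f$ that is constant on each cell gives $\mathbb EL_T\ge\frac1{16}\sum_kc(M_{Q_k})$.*

**Proof sketch.** Let $W$ be the total price of the opened predictors. A predictor on a group of the best cover receives substantial blame only through that group's approximation error. The wallet rule then bounds $W$ in terms of $\mathrm{OPT}$.

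Conversely, if the leaders err badly on a group of the best cover, some audit on that group would win if it were selected. The winnings of selected audits become blame, and each predictor can absorb only a limited amount of blame. This bounds the error in terms of $W$ and $\mathrm{OPT}$.

The difficulty is that the selected audits decide which predictors close, and hence which audits would win. We handle this by a union bound over all schedules of openings and closings. It costs one logarithm per predictor, which we charge to that predictor's price.

## 3 RKHS Setting with an Unknown Kernel

Let $\mathcal X=[0,1)^d$. Let $\kappa$ be an SE kernel, or a Matérn kernel of smoothness $\nu>0$, with lengthscale $l$ and $\kappa(x,x)=1$. In the Matérn case, put $s=\nu+d/2$. For $1\le\rho\le T$, define

$$\mathcal F_{\kappa,\rho}=\{f:\|f\|_\kappa\le\rho,\ \|f\|_\infty\le1\}.$$

In this section and its proofs, $C$ denotes constants depending only on $d,\nu,l$. All lower bounds use labels in $\{\pm1\}$.

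**Arrival complexity.** Let $h_j(m)$ be the number of dyadic cubes of side $2^{-j}$ that receive at least $m$ arrivals. For the SE kernel, let $\Psi=c(T)$. For a Matérn kernel, let

$$\Psi=\max_{j\ge0,\ m\ge1}\ \min\Big\{\rho\,2^{-j\nu}m\sqrt{h_j(m)},\ \ c(m)\,h_j(m)\Big\}.$$

### 3.1 Algorithm

**Algorithm 2** is Algorithm 1 with the following choices. The groups are all products of dyadic intervals of length at least $2^{-J^2}$. The features are the $D$ monomials of degree at most $J$, divided by $\sqrt D$. The coefficient bound is $\Theta=2^{J^2}$.

Its only inputs are $B$, $T$ and $d$. Since $H=(J^2+1)^d$ and $D\le(J+1)^d$, Theorem 1 gives

$$\mathbb EL_T\le CJ^{9d+18}\,\mathrm{OPT}.\tag{1}$$

### 3.2 Theoretical Results

**Upper bounds.** An axis-parallel box with corners on the grid $2^{-J^2}\mathbb Z^d$ is a disjoint union of at most $(2J^2)^d$ groups. Hence (1) implies the following.

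**Corollary 4 (Regression Trees).** *For every $f$, every fixed stream and every partition $P$ into such boxes, Algorithm 2 has*

$$\mathbb EL_T\in\tilde O\Big(\sum_{Q\in P}\big(B^{1/3}M_Q^{2/3}+E_Q\big)\Big).$$

**Theorem 5 (Arrival-dependent Upper Bound).** *For every $\kappa$ and $\rho$ as above, every $f\in\mathcal F_{\kappa,\rho}$ and every fixed stream, Algorithm 2 has $\mathbb EL_T\le CJ^{9d+20}\,\Psi$.*

**Lower bounds.** Call a learner *clairvoyant* if it knows $\kappa$, $\rho$ and the stream, and may adaptively buy labels anywhere in $\mathcal X$ before making any prediction.

**Theorem 6 (Arrival-dependent Lower Bound).** *On every stream, every clairvoyant learner has $\sup_{f\in\mathcal F_{\kappa,\rho}}\mathbb EL_T\ge\Psi/C$.*

So all of these advantages together are worth only logarithmic factors.

**Corollary 7 (Worst-case Rates).** *Let $\rho=1$ and $B\le T$. Up to logarithmic factors, the minimax loss over fixed streams is*

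$$B^{1/3}T^{2/3}\ \ \text{(SE)},\qquad B^{\frac{s}{3s+d}}\,T^{\frac{2s+d}{3s+d}}\ \ \text{(Matérn)},$$

*and Algorithm 2 attains all of these rates.*

With the kernel known, Cai and Kandasamy obtained the exponents $\frac{d+2}{d+3}$ and $\frac{2d+2}{2d+3}$ for $T$. These tend to $1$ as $d$ grows, whereas those above are always below $4/5$.

Call a learner *label-blind* if the set of rounds it labels is independent of $f$ and of the label values. With fixed hyperparameters, both algorithms of Cai and Kandasamy are label-blind, as is any rule based only on the Gaussian process variance. No such learner satisfies (1).

**Theorem 8 (Label-blind Learners).** *Let $d=3$ and $B\le T=8^k$, and let the stream visit the center of each dyadic cube of side $2^{-k}$. Consider the functions $f:\mathcal X\to\{\pm1\}$ that, for every $j$, are non-constant on at most $4^j$ dyadic cubes of side $2^{-j}$. On this class, Algorithm 2 has expected loss $\tilde O(B^{1/3}T^{2/3})$. Every label-blind learner has worst-case expected loss $\Omega(B^{1/4}T^{3/4})$.*

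Finally, a *reactive* stream may choose $x_t$ using the labels revealed so far. Let $\mathcal R_\kappa$ be a learner's worst expected loss over reactive streams and $f\in\mathcal F_{\kappa,1}$.

**Theorem 9 (Reactive Streams).** *Let $B\le T$. For every learner there is an $N\in[1,T]$ such that, for all Matérn kernels,*

$$\mathcal R_\kappa\ge C^{-1}\big(BN+TN^{-s/(2s+d)}\big).$$

*Conversely, fix $N\in[1,T]$ and a countable list of Matérn kernels. A learner that labels each round with probability $N/T$ attains this bound for every listed kernel, up to a constant depending on the kernel and its position in the list.*

The best $N$ depends on $s$, so no learner is rate-optimal for two smoothness levels against reactive streams.

**Proof sketch.** For Theorem 5, we split a cube whenever the second term in $\Psi$ is the smaller one. The resulting partition has cost $O(J^2\Psi)$. For Theorem 6, we place bumps with random signs on the cubes counted by $h_j(m)$. For Theorem 9, the stream always presents a point where the posterior mean of $f$ is zero, so the labels look exactly like pure noise.

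## 4 Conclusion

On a fixed stream, a cost-aware learner can discover both a good model and the number of labels it deserves, at little extra cost. Our results are theoretical: the logarithmic factors are large, and we have run no experiments. We do not know whether the dependence on $H$ in Theorem 1 can be made polylogarithmic.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

Write $f_t=f(x_t)$ and $\Gamma=2D\Lambda\ge4$. We ignore groups with no arrivals, so at most $TH$ groups remain. Fix an optimal cover $P$ and minimizers $\theta_Q$, and put $r_{t,Q}=|f_t-\theta_Q^\top\phi_t|$.

Draw in advance all labels, the selection indicators $I_a$, and a coin for every pair (round, group) and (round, audit). The first kind of coin is used by the group's active predictor, of which there is at most one.

For the analysis, we also run the unselected audits. They watch, forecast and update their wealth as in step 3, but they buy nothing and add no blame. Thus every audit either wins or does not.

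Let $\mathscr F_t$ be generated by all the $I_a$ and by the labels and coins of rounds $1,\dots,t$. The active predictors, watching audits, forecasts and error bars of round $t$ are $\mathscr F_{t-1}$-measurable.

**Lemma 10.** *Feed a forecaster with rate $w$ a predictable set of at most $m$ rounds, where $wm\ge1$. Then $\sum_t\tau_t\le\Gamma$. Moreover, with probability at least $1-15e^{-\beta}$, its forecasts $q_t$ satisfy*

$$|q_t-f_t|\le r_t+\tau_t\Big(2\beta\sqrt{m/w}+\sum_{i\le t}r_i\Big)\tag{2}$$

*for all fed rounds $t$ and all $\|\theta\|\le\Theta$. Here $r_t=|f_t-\theta^\top\phi_t|$, and sums run over fed rounds.*

*Proof.* Let $A_t,b_t$ be the values after round $t$, and let $\|x\|_t^2=x^\top A_t^{-1}x$. The rank-one update formulas give

$$\|\phi_t\|_t=\tau_t,\qquad \det A_t/\det A_{t-1}=1/(1-\tau_t).$$

Let $A$ be the final matrix. Then $\tau_t\ge\|\phi_t\|\,\|A\|^{-1/2}$, so $\|A\|\le1+T\|A\|^{1/2}$, and hence $\|A\|^{1/2}\le T+1$. Therefore $\sum_t\tau_t\le\log\det(\Theta^2A)\le\Gamma$.

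Put $e_i=\phi_i/\tau_i$ and $\zeta_i=\ell_iy_i-wf_i$. Then $\|e_i\|_t\le1$ for $i\le t$, and

$$b_{t-1}-A_t\theta=\frac1w\sum_{i<t}\zeta_ie_i+\sum_{i\le t}(f_i-\theta^\top\phi_i)e_i-f_te_t-\Theta^{-2}\theta.$$

By Lemma 12 with $N=wm$, the first term has $\|\cdot\|_t$-norm at most $\beta\sqrt{m/w}$ for all $t$, with the stated probability. The other terms have norms at most $\sum_{i\le t}r_i$, $1$ and $1$.

The unclipped forecast differs from $\theta^\top\phi_t$ by $\phi_t^\top A_t^{-1}(b_{t-1}-A_t\theta)$. Now (2) follows from Cauchy–Schwarz and $2\le\beta\sqrt{m/w}$, since clipping only moves the forecast toward $f_t$. ∎

When a scale $n\ge B$ is fixed, write $w=w_n$, $V=c(n)$ and

$$\bar N=wn=V/B=(wV)^2\ge1.$$

Each input lies in the groups of at most $\bar H$ audits of this scale. Every such audit $a=(R,m,v)$ satisfies

$$w_a\le1,\qquad 1\le w_am\le(vw_a)^2.\tag{3}$$

If $\pi_a<1$, then $w<w_a=m/v^2\le B^{-2/3}m^{-1/3}$. This forces $m<n$, and so

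$$w_am\le\bar N,\qquad v/\pi_a=\sqrt{w_am}\,/w\le V.\tag{4}$$

Let $K_n$ be the number of predictors opened at scale $n$, and let $W=\sum_nK_nc(n)$.

**Step 1: a good event.** Let $\mathcal E$ be the event that (E1)–(E5) below hold at all scales $n\ge B$.

**(E1)** For each group $Q$, let $U=\{t:x_t\in Q,\ n_t(Q)=n\}$. Then

$$\sum_{a=(R,m,v)}I_aw_a\min\big\{m,\ |\{t\in U:x_t\in R\}|\big\}\le\beta\bar H\bar N.$$

The sum has mean at most $w\bar Hn=\bar H\bar N$, and its random terms are at most $\bar N$ by (4). Since $2\bar H+\beta\le\beta\bar H$, Lemma 13 bounds the failure probability by $e^{-\beta}$ for each nonempty $U$. Note that (E1) is $\mathscr F_0$-measurable.

**(E2)** Inequality (2) holds for every predictor and every audit. For predictors, we apply Lemma 10 conditionally on the past at the opening round, with $\sqrt{n/w}=V$. For audits, $\sqrt{m/w_a}\le v$ by (3).

**(E3)** On a round watched by audit $a$, put $g_{t,a}=\operatorname{sign}(q-p)(f_t-p)-u$. The conditional mean of its $z_{t,a}$ is $w_ag_{t,a}/4$. For every audit, summing over watched rounds,

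$$\sum_tz_{t,a}\ge\frac{w_a}4\sum_tg_{t,a}-\beta vw_a,\qquad\sum_tz_{t,a}^2\le2\beta(vw_a)^2.$$

These follow from (3) and Lemma 12 with $N=w_am$, applied to $z_{t,a}$ and to the audit's coins.

**(E4)** The blame of each predictor never exceeds the sum of the conditional means of its increments by more than $\eta wV/2$.

Indeed, the increments lie in $[-\bar H,\bar H]$. Under (E1), their conditional probabilities of being nonzero sum to at most $\beta\bar H\bar N$. Lemma 12 then bounds the deviation by $\bar H\beta\sqrt{\beta\bar H\bar N}=\eta wV/2$.

**(E5)** Summing over the winning audits of scale $n$,

$$\sum_{a\text{ wins}}v_a\le2\sum_{a\text{ wins}}\frac{I_av_a}{\pi_a}+2\beta K_nV.$$

The set of winners depends on the $I_a$, so this needs an argument. The *schedule* of scale $n$ lists, for each of its predictors, the opening round, the group, and the closing round if there is one. At most $(2HT^2)^K$ schedules with $K$ predictors can occur.

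Condition on all labels and coins. A schedule $\Sigma$ then determines the leaders of scale $n$, with their forecasts and error bars. It therefore determines the run of every audit of that scale, and the set $\mathcal W(\Sigma)$ of winners, without reference to the $I_a$.

For fixed $\Sigma$, the sum $\sum_{a\in\mathcal W(\Sigma)}I_av_a/\pi_a$ has independent terms and mean $\sum_{a\in\mathcal W(\Sigma)}v_a$. Its random terms are at most $V$ by (4). By Lemma 13, the inequality fails for $\Sigma$ with probability at most $e^{-\beta K}$. So it holds for all schedules, including the realized one, except with probability

$$\sum_{K\ge1}(2HT^2e^{-\beta})^K\le4HT^2e^{-\beta}.$$

When $K_n=0$, no audit wins and (E5) is trivial.

In total there are at most $T$ predictors, $THJ^3$ audits, $TH$ nonempty sets $U$, and $J\le T$ scales. Hence

$$\mathbb P(\mathcal E^c)\le80HT^4e^{-\beta}\le T^{-2}.$$

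In Steps 2–4 we work on $\mathcal E$.

**Step 2: the total price.** Consider a predictor on $Q\in P$ that is closed, and let $S$ be its set of active rounds. Let $\Xi_{t,Q}=\sum_aI_a/\pi_a$, summed over the audits of scale $n_t(Q)$ whose group contains $x_t$. Then $\mathbb E\,\Xi_{t,Q}\le\bar H$. We claim that

$$V\le\sum_{t\in S}r_{t,Q}(1+\Xi_{t,Q}).\tag{5}$$

This is clear if $\sum_{t\in S}r_{t,Q}\ge V$. Otherwise, (2) shows that the predictor's error on each $t\in S$ is at most $r_{t,Q}+u_t$. Hence $g_{t,a}\le r_{t,Q}$ whenever it leads.

A watching audit has $0<X_a<1$ and $w_a=w/\pi_a$. So the conditional means of the blame increments sum to at most $w\sum_{t\in S}r_{t,Q}\Xi_{t,Q}$. The blame reached $\eta wV$, so by (E4) this sum is at least $\eta wV/2\ge wV$. This proves (5).

Let $\Delta_t$ be the amount added to each wallet on round $t$, so that $W\le H\sum_t\Delta_t$. A wallet receives nothing while its own predictor remains open. Thus wallet $(Q,n)$ receives at most $c(n)$ in total, plus $c(n)$ for each of its closed predictors.

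The predictors of one group have disjoint active sets. Also, $c(n/2)\le2^{-2/3}c(n)$, so the prices of the scales $n<2M_Q$ sum to at most $3c(2M_Q)\le6c(M_Q)$. Using (5), for each $Q\in P$,

$$\sum_{t:\,x_t\in Q}\Delta_t\le6c(M_Q)+\sum_{t:\,x_t\in Q}r_{t,Q}(1+\Xi_{t,Q}).$$

Since $P$ covers the stream, summing over $Q$ and taking expectations gives

$$\mathbb E[W\mathbf 1_{\mathcal E}]\le6H\bar H\,\mathrm{OPT}.\tag{6}$$

**Step 3: the winning audits.** Fix $n\ge B$. Whenever a selected audit adds $X_az$ to a blame, its wealth changes by $X_az/(2v_aw_a)$. Its total contribution to blame is therefore

$$2v_aw_a\big(X_a^{\rm final}-e^{-\beta}\big).$$

Wealth is always positive, and a winner's final wealth is at least $1$. Moreover, $\sum_a2v_aw_ae^{-\beta}\le4HT^4e^{-\beta}\le1$. Each predictor ends with blame at most $\eta wV+\bar H$. For $K_n\ge1$, these facts give

$$2w\sum_{a\text{ wins}}\frac{I_av_a}{\pi_a}\le K_n(\eta wV+\bar H)+1\le2\eta wK_nV.$$

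Combining this with (E5),

$$\sum_{a\text{ wins}}v_a\le4\eta K_nV.\tag{7}$$

**Step 4: the prediction error.** Fix $n\ge B$, and let $p_t^n$ and $u_t^n$ be the forecast and error bar of its leader. For $R\in P$, let $S_R$ be the set of rounds with $x_t\in R$ on which scale $n$ has a leader. Put $m=n_T(R)$, so that $|S_R|\le m<2M_R$, and define

$$Z_R=\sum_{t\in S_R}\big(|f_t-p_t^n|-u_t^n\big)-4\Gamma E_R.$$

Suppose that an audit $a=(R,m,v)$ does not win. Then it watches all of $S_R$. We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, so (E3) gives

$$0>\log X_a^{\rm final}\ge-\beta+\Big(\frac1{8v}\sum_tg_{t,a}-\frac\beta2\Big)-\frac\beta2.$$

Thus $\sum_tg_{t,a}<16\beta v$. On the other hand, for all reals $f,p,q$,

$$\operatorname{sign}(q-p)(f-p)\ge|q-p|-|f-q|\ge|f-p|-2|f-q|.$$

By (2), the audit's own total error is at most $2\Gamma(E_R+\beta v)$. Hence $\sum_tg_{t,a}\ge Z_R-4\Gamma\beta v$. We conclude that *an audit $(R,m,v)$ wins whenever $Z_R\ge12\Gamma\beta v$.*

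If $Z_R>0$, choose $v=2^i$ with $i\in\mathbb Z$ such that $12\Gamma\beta v\le Z_R<24\Gamma\beta v$. Since $Z_R\le2m$, we have $v\le m$. If $v\ge B^{1/3}m^{2/3}$, the audit $(R,m,v)$ exists and wins. Otherwise, $v\le c(m)\le2c(M_R)$. In all cases,

$$Z_R\le48\Gamma\beta\,c(M_R)+24\Gamma\beta\sum_{a\text{ on }R,\ a\text{ wins}}v_a.$$

Now sum over $R\in P$. By Lemma 10, $\sum_tu_t^n\le3\Gamma\beta K_nV$, and each round lies in at most $H$ of the sets $S_R$. With (7), the total error of the leaders of scale $n$ is at most

$$48\Gamma\beta\,\mathrm{OPT}+(3H+96\eta)\Gamma\beta K_nV.$$

A predictor of scale $n<B$ has total error at most $n=c(n)$. The algorithm always outputs the forecast of a leader, so

$$\sum_t|f_t-p_t|\le48J\Gamma\beta\,\mathrm{OPT}+100\Gamma\beta\eta\,W.\tag{8}$$

**Step 5: the labeling cost.** We have $\mathbb EN_T=\mathbb E\sum_t\mathbb P(x_t\text{ is labeled}\mid\mathscr F_{t-1})$. The biases of a predictor's own coins sum to at most $\bar N$. Under (E1), the biases of the selected audits' coins on the rounds it leads sum to at most $\beta\bar H\bar N$. Since $B\bar N=V$, on $\mathcal E$ we get

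$$B\sum_t\mathbb P(x_t\text{ is labeled}\mid\mathscr F_{t-1})\le(1+\beta\bar H)W.\tag{9}$$

Labels are bought only if $B<2T$. So $\mathcal E^c$ contributes at most $(2T+2T^2)T^{-2}\le3\le3\,\mathrm{OPT}$ to the expectations of the left sides of (8) and (9). Combining (6), (8) and (9), and using $J\le2\Lambda$,

$$\mathbb EL_T=O(\Gamma\beta\eta H\bar H)\,\mathrm{OPT}=O\big(DH^{7/2}\Lambda^{17/2}\big)\,\mathrm{OPT}.\qquad∎$$

### A.2 Proofs of Proposition 3 and Theorem 6

We use a sequential form of Assouad's argument.

**Lemma 11.** *Let $\psi_1,\dots,\psi_k:\mathcal X\to[0,1]$ have disjoint supports, and let $\gamma\in(0,1]$. Suppose that $\psi_i\ge\gamma$ on at least $m_i\ge1$ arrivals, and that $0<\varepsilon_i\le\min\{1/2,(B/m_i)^{1/3}\}$. Let $f=\sum_i\omega_i\varepsilon_i\psi_i$ with independent uniform signs $\omega_i$. Then every learner, even one that knows the stream and queries anywhere, has*

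$$\mathbb EL_T\ge\frac\gamma8\sum_i\varepsilon_im_i.$$

*Proof.* Let $n_i$ be the expected number of queries in the support of $\psi_i$. If $n_i\ge1/(8\varepsilon_i^2)$, these queries cost at least $\varepsilon_im_i/8$.

Suppose instead that $n_i<1/(8\varepsilon_i^2)$. The KL divergence between $\pm1$ labels with means $b$ and $-b$ is at most $4b^2$ when $|b|\le1/2$. By the chain rule and the inequalities of Pinsker and Jensen, flipping $\omega_i$ changes the law of the transcript by at most $\sqrt{2\varepsilon_i^2n_i}\le1/2$ in total variation, on average over $\omega$. The flip moves $f$ by at least $2\gamma\varepsilon_i$ on each of the $m_i$ arrivals. Each of them therefore has expected error at least $\gamma\varepsilon_i/2$.

The supports are disjoint, so these contributions add. ∎

For Proposition 3, use the indicators of the cells with arrivals and the largest allowed $\varepsilon_i$. Then $\varepsilon_im_i\ge c(m_i)/2$.

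For Theorem 6 with the SE kernel, use the single function $\kappa(\cdot,0)$. It has norm $1$ and is at least $e^{-d/(2l^2)}$ on $\mathcal X$.

For a Matérn kernel, fix $j$ and $m$ with $h=h_j(m)\ge1$. Among the $h$ cubes, choose at least $h/3^d$ whose integer coordinates agree modulo $3$. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[0,1]^d$ and is supported in $(-1,2)^d$. Its rescalings to the chosen cubes have disjoint supports. By Fact 14(b), the amplitude

$$\varepsilon=\min\big\{1/2,\ (B/m)^{1/3},\ \rho2^{-j\nu}/(C\sqrt h)\big\}$$

keeps every signed sum in $\mathcal F_{\kappa,\rho}$. Lemma 11 gives a loss of at least $h\varepsilon m/(8\cdot3^d)$. Maximizing over $j$ and $m$ gives $\Psi/C$. ∎

### A.3 Proofs of Theorem 5 and Corollary 7

We always have $\Psi\ge c(T)\ge1$ and $L_T\le2T+2T^2$. So we may assume that $T$ exceeds a constant depending on $d,\nu,l$. By (1), it suffices to prove $\mathrm{OPT}\le CJ^2\Psi$.

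**SE kernel.** By the reproducing property, every $k$-th derivative of $f$ along unit vectors is at most $\rho l^{-k}\sqrt{(2k-1)!!}\le\rho(\sqrt2/l)^k\sqrt{k!}$ in absolute value. The degree-$J$ Taylor polynomial at $0$ therefore has error at most

$$\rho\,(\sqrt{2d}/l)^{J+1}\big/\sqrt{(J+1)!}\le1/T.$$

Its coefficient vector has norm $2^{O(J\log J)}\le\Theta$. The cover $\{\mathcal X\}$ gives $\mathrm{OPT}\le c(T)+1$.

**Matérn kernel.** Say that a dyadic cube has class $(j,m)$ if its side is $2^{-j}$ and its number of arrivals lies in $[m,2m)$, where $m$ is a power of two. There are at most $h=h_j(m)$ cubes in this class.

Starting from $\mathcal X$, split a cube of class $(j,m)$ into its $2^d$ children whenever $c(m)h<\rho2^{-j\nu}m\sqrt h$. Discard cubes with no arrivals. A split requires $2^{j\nu}<\rho m\le T^2$. So the process ends at depth $O(J)\le J^2$, and only $O(J^2)$ classes occur. Let $P$ be the set of final cubes.

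A class that is split has $c(m)h\le\Psi$. The children of its cubes therefore have total cost $\sum c(M_Q)\le2^{d+1}\Psi$. The root costs $c(T)\le\Psi$. Hence $\sum_{Q\in P}c(M_Q)\le CJ^2\Psi$.

A class that is not split has $\rho2^{-j\nu}m\sqrt h\le\Psi$. On each of its cubes in $P$, use the polynomial from Fact 14(c). This polynomial has degree below $s$ and is bounded by $CT$ on a cube of side $T^{-O(1)}$. So its coefficient vector has norm $T^{O(1)}\le\Theta$. By Cauchy–Schwarz, these cubes satisfy

$$\sum_QE_Q\le Cm2^{-j\nu}\sum_Q|f|_{H^s(Q)}\le Cm2^{-j\nu}\sqrt h\,\rho\le C\Psi.$$

Summing over the classes proves Theorem 5.

**Worst case.** The SE rate is immediate from Theorems 5 and 6. For a Matérn kernel, $h=h_j(m)$ satisfies $h\le2^{jd}$ and $hm\le T$. With $\rho=1$, this gives

$$\Psi\le\max_{h\ge1}\min\big\{Th^{-s/d},\ B^{1/3}T^{2/3}h^{1/3}\big\}=T(B/T)^{s/(3s+d)}.$$

The maximum is at $h_0=(T/B)^{d/(3s+d)}$. Choose the largest $j$ with $2^{jd}\le h_0$, and spread the arrivals evenly over the cubes of side $2^{-j}$. This stream attains the bound up to a constant. ∎

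### A.4 Proof of Theorem 8

Split dyadic cubes until $f$ is constant on them or they have side $2^{-k}$. Every resulting cube has $E_Q=0$. At most $2\cdot4^j$ of them have side $2^{-j}$, and each of those costs at most $B^{1/3}T^{2/3}4^{-j}$. Thus $\mathrm{OPT}\le2(k+1)B^{1/3}T^{2/3}$, and (1) gives the upper bound.

Let a label-blind learner buy $N$ labels in expectation. If $N>T/2$, the labeling cost proves the claim. Otherwise, let $j\le k$ be the least nonnegative integer with $8^j\ge2N$.

The cubes of side $2^{-j}$ form $2^j$ horizontal layers of $4^j$ cubes each. Some layer receives at most $N2^{-j}\le4^j/2$ labels in expectation. Give its cubes independent uniform signs, and put $f=1$ elsewhere. Every such $f$ is in the class.

In expectation, at least half of the layer's cubes are never labeled, and each such cube contributes expected error $T8^{-j}$. Hence $\mathbb EL_T\ge BN+T2^{-j}/2$. If $j=0$, this is at least $T/2\ge B^{1/4}T^{3/4}/2$. Otherwise $8^j<16N$, and the weighted AM–GM inequality gives $\Omega(B^{1/4}T^{3/4})$. ∎

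### A.5 Proof of Theorem 9

**Lower bound.** Let $N_0$ be the supremum of $\mathbb EN_T$ over reactive streams when $f=0$, and let $N=\max\{1,N_0\}$. Since $\mathcal R_\kappa\ge BN_0$ and $B\le T$, it suffices to force an error of $TN^{-s/(2s+d)}/C$.

Take $k=\lceil N^{d/(2s+d)}\rceil$ disjoint cubes of side $1/\lceil k^{1/d}\rceil$. Fix smooth functions $\psi_1,\psi_2$, bounded by $1$ and supported in $(0,1)^d$, such that $(\psi_1,\psi_2)$ takes every value on the unit circle.

Independently in each cube, let $f$ be uniform on the rescalings of the four functions $\pm\varepsilon\psi_1,\pm\varepsilon\psi_2$. Put $f=0$ elsewhere. Choose $\varepsilon=k^{-s/d}/C$ with $C\ge12$ large enough that Fact 14(b) gives $\|f\|_\kappa\le1$. Then $\varepsilon^2N\le k/144$.

The stream visits the cubes in turn. Let $\mu$ be the posterior on the four alternatives in the current cube. The stream presents a point where the rescaled $(\psi_1,\psi_2)$ is a unit vector and the posterior mean of $f$ is zero. Such a point exists because every linear functional on $\mathbb R^2$ vanishes somewhere on the unit circle. The stream leaves the cube once some $\mu_\omega<1/8$. After the last cube, it presents the origin.

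Given the past, every requested label is a fair coin. So the transcript has the same law as under $f=0$, and $\mathbb EN_T\le N$.

A label $y$ at $x$ updates $\mu_\omega$ to $\mu_\omega(1+yf_\omega(x))$. It therefore increases $\sum_\omega(\mu_\omega-1/4)^2$ by at most $\varepsilon^2$ in conditional expectation. This sum exceeds $1/64$ when the stream leaves a cube. Hence the expected number of cubes left is at most $64\varepsilon^2N\le k/2$. On each round, the stream is thus still in a cube with probability at least $1/2$.

On such a round, all four posterior weights are at least $1/16$, even after the current label is seen. The four values of $f(x_t)$ are $\pm\varepsilon\cos\alpha$ and $\pm\varepsilon\sin\alpha$ for some $\alpha$. Any prediction therefore has posterior expected error at least $\varepsilon/8$. The total expected error is at least $\varepsilon T/16\ge TN^{-s/(2s+d)}/C$.

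**Upper bound.** For each listed kernel, take a sup-norm net of $\mathcal F_{\kappa,1}$ with values in $[-1,1]$ and radius $\varepsilon=N^{-s/(2s+d)}$. By Fact 14(d), its log-size is at most $C\varepsilon^{-d/s}=CN\varepsilon^2$. Spread prior mass $2^{-i}$ uniformly over the $i$-th net.

Predict by exponentially weighted averaging for the square loss, updating on labeled rounds only. On those rounds, the regret against a net element $g$ is at most $8\log(1/\mathrm{prior}(g))$, by exp-concavity (Cesa-Bianchi and Lugosi, 2006, Chapter 3). The labeling coin is independent of $x_t$, $p_t$ and $y_t$. Taking $g$ within $\varepsilon$ of $f$ gives

$$\frac NT\,\mathbb E\sum_t(p_t-f(x_t))^2\le8i+CN\varepsilon^2.$$

Since $N\varepsilon^2\ge1$, Cauchy–Schwarz bounds the expected error by $C\sqrt i\,T\varepsilon$. The expected labeling cost is $BN$. ∎

## B Supplementary Tools

The first lemma adapts the argument of Pinelis (1994) to shrinking norms.

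**Lemma 12.** *Let $Y_t\in[-1,1]$ be adapted, with $\sum_t\mathbb P(Y_t\ne0\mid\mathscr F_{t-1})\le N$ for a constant $N\ge1$. Put $\zeta_t=Y_t-\mathbb E[Y_t\mid\mathscr F_{t-1}]$. Let $\|\cdot\|_t$ be predictable, non-increasing Euclidean norms, and let $e_t$ be predictable with $\|e_t\|_t\le1$. With probability at least $1-15e^{-\beta}$,*

$$\Big\|\sum_{i\le t}\zeta_ie_i\Big\|_t\le\beta\sqrt N\quad\text{for all }t.$$

*Proof.* Let $\lambda=N^{-1/2}$, $\|e\|\le1$ and $G(z)=\cosh(\lambda\|x+ze\|)$. Differentiating and using $\sinh u\le u\cosh u$ gives $G''(z)\le\lambda^2G(z)\le\lambda^2G(0)e^{\lambda|z|}$. Hence, for $|z|\le2$,

$$G(z)\le G(0)(1+2\lambda^2z^2)+G'(0)z.$$

Since the norms are non-increasing, the process

$$\cosh\Big(\lambda\Big\|\sum_{i\le t}\zeta_ie_i\Big\|_t\Big)\exp\Big(-2\lambda^2\sum_{i\le t}\mathbb E[\zeta_i^2\mid\mathscr F_{i-1}]\Big)$$

is a nonnegative supermartingale starting at $1$. The conditional variances sum to at most $N$. Ville's inequality bounds the failure probability by $e^2/\cosh\beta\le15e^{-\beta}$. ∎

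**Lemma 13 (Chernoff bounds).** *Let $Z$ be a sum of independent nonnegative terms, each either deterministic or at most $M$. Each of the events $Z>2\mathbb EZ+uM$ and $Z<\mathbb EZ/2-uM$ has probability at most $e^{-u}$.*

*Proof.* For $Y\in[0,1]$, convexity gives $\mathbb Ee^{Y}\le e^{2\mathbb EY}$ and $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Both bounds also hold for deterministic $Y\ge0$. Apply Markov's inequality to $e^{\pm Z/M}$. ∎

**Fact 14 (Sobolev spaces).** *Let $\kappa$ be a Matérn kernel and $s=\nu+d/2$.*

(a) *Its RKHS consists of the restrictions to $\mathcal X$ of functions in the Sobolev space $H^s(\mathbb R^d)$, with an equivalent norm* (Wendland, 2005, Chapter 10).

(b) *Let $g$ be a sum of at most $k$ disjointly supported translates of $\pm\varepsilon\psi(\cdot/\delta)$, where $\delta\le1$ and $\psi$ ranges over a fixed finite set of smooth, compactly supported functions. Then $\|g\|_\kappa\le C\varepsilon\sqrt k\,\delta^{-\nu}$.* Indeed, scaling gives $\|g\|_{H^i}\le C\varepsilon\sqrt k\,\delta^{d/2-i}$ for $i=0$ and $i=\lceil s\rceil$. Hölder's inequality in the Fourier domain and (a) give the claim.

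(c) *On a cube $Q$ of side $\delta$, every $f\in H^s(Q)$ is uniformly within $C\delta^\nu|f|_{H^s(Q)}$ of a polynomial of degree below $s$.* Here $|\cdot|_{H^s(Q)}$ is the Sobolev–Slobodeckij seminorm. This is the Bramble–Hilbert lemma (Dupont and Scott, 1980), combined with Sobolev embedding and scaling. For disjoint cubes, the definition of the seminorm gives $\sum_Q|f|_{H^s(Q)}^2\le|f|_{H^s(\mathcal X)}^2$.

(d) *The unit ball of $H^s(\mathcal X)$ has sup-norm $\varepsilon$-nets of log-size at most $C\varepsilon^{-d/s}$* (Birman and Solomyak, 1967).
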